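# The sample complexity of off-policy evaluation with general function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a policy's value in an episodic Markov decision process from $n$ logged episodes. The logging rule is unknown and may change arbitrarily in response to earlier episodes. For an unstructured function class of size $m$, existing guarantees scale as $\sqrt{\log m/n}$ unless the logger or its occupancy ratios are also modeled. We determine when this dependence is necessary. For a class of models, horizon $H$ and single-policy concentrability $C$, the minimax error is of order $\min\{1,\sqrt{C/n}+CH\log m/n\}$, with no logarithmic gap. The lower bound holds even for a known, non-adaptive logger. For a Bellman-complete class of value functions, the answer depends on coverage. With $C$ and $H$ fixed, the rate is $n^{-1/2}+\log m/n$ under all-policy concentrability, and $\sqrt{\log m/n}$ under single-policy concentrability.

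## 1. Introduction

Logs of past interactions are routinely used to assess a new decision rule in health care, recommendation and control. State spaces in these applications are large, so the analyst relies on a function class. The logs often come from a learning algorithm whose action probabilities were never stored. We ask how many episodes are needed to evaluate one policy in this situation.

Consider a Markov decision process (MDP) $M$ with horizon $H$, finite state sets $\mathcal S_h$, a finite action set and a fixed initial state $s_1$. At stage $h$, the pair $z_h=(s_h,a_h)$ generates $(r_h,s_{h+1})\sim P_h(\cdot\mid z_h)$. Rewards lie in a finite subset of $[0,1]$. From any stage and state, the total remaining reward is at most $1$ under any actions. The sizes of these finite sets enter none of our bounds. Given a Markov target policy $\pi$ and $n$ episodes from an unknown MDP $M^\star$, the estimand is

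$$J(M^\star),\qquad\text{where}\quad J(M)=\mathbb E^{\pi}_M\Big[\sum_{h=1}^H r_h\Big].$$

For tabular [24], linear [6] and smooth parametric [25] classes, the dimension affects only lower-order terms of the error. Root-$n$ rates are also known for linear sieves [20]. These results use linearity or local linearity. For an arbitrary class of size $m$, the analyses of value fitting [1, 4, 22] and maximum likelihood [19, 21] give worst-case errors proportional to $\sqrt{\log m/n}$. Doubly robust methods [11, 18] move class complexity into a product term, but they need i.i.d. data and a consistent estimate of the occupancy ratios. These ratios depend on the logger, so a class for the MDP alone does not supply them. In one-step i.i.d. problems, balancing weights avoid estimating them [10].

Less is known for adaptive logs. The MDP results of [15] are tabular. Results for bandits use known propensities [9, 14], convergent propensities [12], or a linear model [5, 17].

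This leaves a basic question, which to our knowledge was open even for i.i.d. episodes: *to estimate a single value to accuracy $\varepsilon$, must $\log m$ multiply $1/\varepsilon^2$?*

**Our contributions.** We answer this question in three standard settings. The table gives the number of episodes needed, up to constants, with $C$ and $H$ fixed in the last two rows.

| Function class | Coverage | Sample complexity | Result |
|---|---|---|---|
| Models | target policy | $C/\varepsilon^2+CH\log m/\varepsilon$ | Thms. 3.1, 3.2 |
| Bellman-complete values | all policies | $1/\varepsilon^2+\log m/\varepsilon$ | Thms. 3.3, 3.4(b) |
| Bellman-complete values | target policy | $\log m/\varepsilon^2$ | Thm. 3.4(a), Rem. 1 |

All upper bounds allow an unknown adaptive logger, and all lower bounds use i.i.d. episodes. We also obtain a guarantee for selecting among policies when only the comparator is covered. The results are statistical, and we make no claim of computational efficiency.

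**Organization.** Sec. 2 gives the assumptions and estimators, and Sec. 3 the main results. Sec. 4 treats policy selection, and Sec. 5 concludes. Complete proofs are in the appendices.

**Notation.** We write $p[f]$ for the mean of $f$ under $p$, and $\|f\|_p^2=p[f^2]$. The Hellinger distance $D$ is given by $D^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2\le2$. For a function $f$ of state and action, $f(s,\pi)$ is its average over the action of $\pi$. The value functions of $\pi$ are $Q_h$ and $V_h$, with $V_{H+1}=0$. The letter $c$ denotes positive universal constants.

## 2. Problem set-up and algorithms

### 2.1 Sequential logging and coverage

Let $\mathcal O$ be the finite set of episodes. Let $\mathcal L(M)$ be the set of laws on $\mathcal O$ under which $(r_h,s_{h+1})$, given the episode so far, has law $P_h(\cdot\mid z_h)$ for every $h$. These are the laws of all randomized, history-dependent policies in $M$. Write $d_h^p$ for the law of $z_h$ under $p$, and $d_h^{\pi,M}$ for its law under $\pi$ in $M$. For a known $C\ge1$, define

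$$\mathcal L_C(M)=\{p\in\mathcal L(M): d_h^{\pi,M}\le C\,d_h^p\ \text{ for all }h\}.$$

Both sets are defined by linear constraints, so they are convex. Both contain the law of $\pi$.

**Assumption 1 (Sequential logging).** The conditional law $p_t$ of episode $O_t$ given $O_1,\dots,O_{t-1}$ belongs to $\mathcal L(M^\star)$.

**Assumption 2 (Target coverage).** Almost surely, $p_t\in\mathcal L_C(M^\star)$ for all $t$.

**Assumption 3 (Uniform coverage).** Almost surely, $d_h^p\le C\,d_h^{p_t}$ for all $t$, $h$ and $p\in\mathcal L(M^\star)$.

For i.i.d. episodes, Assums. 2 and 3 are the usual single-policy and all-policy concentrability conditions. The laws $p_t$ are unknown and need not converge. For example, the logger may follow a policy of concentrability $C_0$ with probability $\epsilon$ in each episode, and otherwise run any learning algorithm, without recording which it did. Then $C=C_0/\epsilon$.

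### 2.2 Function classes

We use one of two assumptions. Let $(T_hf)(z)=\mathbb E_{M^\star}[r_h+f(s_{h+1},\pi)\mid z_h=z]$.

**Assumption 4 (Model class).** The MDP $M^\star$ lies in a known set $\mathcal M$ of at most $m$ MDPs.

**Assumption 5 (Bellman-complete value class).** We know sets $\mathcal F_h$ of at most $m$ functions with values in $[0,1]$, with $\mathcal F_{H+1}=\{0\}$, such that $T_hf\in\mathcal F_h$ for all $f\in\mathcal F_{h+1}$.

Assum. 5 implies $Q_h\in\mathcal F_h$.

### 2.3 Algorithms

Both estimators average one score per episode. The scoring function for an episode is chosen from earlier episodes only. Fix $\delta\in(0,1)$.

**Estimate for a model class.** Set

$$\kappa=700CH,\qquad \lambda=\min\Big\{\frac1{10\kappa},\sqrt{\frac{\log(2/\delta)}{Cn}}\Big\},\qquad \mathcal J=\mathcal M\times\{+,-\}.$$

Let $\mathcal L_{(M,+)}=\mathcal L(M)$ and $\mathcal L_{(M,-)}=\mathcal L_C(M)$. For a score $\varphi:\mathcal O\to\mathbb R$, define

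$$\ell_{(M,\pm)}(\varphi,p)=\pm\big(p[\varphi]-J(M)\big)+\lambda\big(p[\varphi^2]-8C\big).$$

Let $\nu_1$ be uniform on $\mathcal J$. Before reading episode $t$, choose $\varphi_t:\mathcal O\to[-3\kappa,3\kappa]$ and positive probability vectors $\nu'(\cdot\mid o)$ on $\mathcal J$ such that

$$\frac{\ell_j(\varphi_t,p)}{12\kappa}+\sum_o p(o)\sqrt{\frac{\nu_t(j)}{\nu'(j\mid o)}}\le1+\frac1{2n}\qquad\text{for all }j\in\mathcal J,\ p\in\mathcal L_j.\tag{1}$$

Lem. A.3 shows that this is always possible. Set $\nu_{t+1}=\nu'(\cdot\mid O_t)$, and return $\widehat J_{\rm mod}=\frac1n\sum_t\varphi_t(O_t)$.

**Estimate for a value class.** For $n\ge2$, set

$$N=\lfloor n/2\rfloor,\qquad L=\log\frac{16Hm^6}{\delta},\qquad \eta=\frac1{3CH},\qquad \tau=\frac{1800\,C^{5/2}H^2L}{N}.$$

*(i) Localize.* Let $S_h(g,f)=\sum_{t\le N}\big(g(z_{t,h})-r_{t,h}-f(s_{t,h+1},\pi)\big)^2$. Let $\widehat{\mathcal F}$ contain the sequences $f=(f_h)$ with $f_h\in\mathcal F_h$ and

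$$S_h(f_h,f_{h+1})\le\min_{g\in\mathcal F_h}S_h(g,f_{h+1})+32L\quad\text{for all }h.$$

This set is nonempty, by backward least squares. Fix $f^0\in\widehat{\mathcal F}$ and put $\mathcal E=\{\pm(f-f^0):f\in\widehat{\mathcal F}\}$.

*(ii) Regress the differences.* Let $\mathcal G_h=\mathcal F_h-\mathcal F_h$. For $e\in\mathcal E$, let $\widehat g_h^e$ minimize, over $g\in\mathcal G_h$,

$$\max_{g',g''\in\mathcal G_h}\Big|\sum_{t\le N}\operatorname{sign}(g'-g'')(z_{t,h})\,\big(e_{h+1}(s_{t,h+1},\pi)-g(z_{t,h})\big)\Big|.\tag{2}$$

Put $\widehat\beta_h^e=e_h-\widehat g_h^e$.

*(iii) Balance online.* For $t=N+1,\dots,2N$, let $\nu_t$ be the probability vector on $\mathcal E$ with $\nu_t(e)\propto\exp\big(\eta\sum_{N<i<t}B_i(e)\big)$, and define

$$w_{t,h}(z)=C\cdot\mathbf 1\Big\{\sum_e\nu_t(e)\widehat\beta^e_h(z)>\tau\Big\},$$

$$B_t(e)=e_1(s_1,\pi)-\sum_hw_{t,h}(z_{t,h})\big(e_h(z_{t,h})-e_{h+1}(s_{t,h+1},\pi)\big).$$

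Return

$$\widehat J_{\rm val}=f_1^0(s_1,\pi)+\frac1N\sum_{t=N+1}^{2N}\sum_hw_{t,h}(z_{t,h})\big(r_{t,h}+f^0_{h+1}(s_{t,h+1},\pi)-f^0_h(z_{t,h})\big).$$

## 3. Main results

We treat model classes in Sec. 3.1 and value classes in Sec. 3.2, and then outline the proofs.

### 3.1 Guarantees for a model class

**Theorem 3.1 (Error bound for a model class).** *Suppose Assums. 1 and 4 hold, and let*

$$\varepsilon_n(\delta)=9\sqrt{\frac{C\log(2/\delta)}n}+\frac{c\,CH\log(2m/\delta)}n .$$

*(a) With probability at least $1-\delta$, $\widehat J_{\rm mod}\le J(M^\star)+\varepsilon_n(\delta)$.*

*(b) If Assum. 2 also holds, then with probability at least $1-\delta$, $\widehat J_{\rm mod}\ge J(M^\star)-\varepsilon_n(\delta)$.*

See App. A for the proof. The leading term involves neither the class nor the horizon. Part (a) needs no coverage. The next result, proved in App. B, shows that neither term can be improved at constant confidence.

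**Theorem 3.2 (Lower bound for a model class).** *Let $C\ge8$, $H\ge3$, $m\ge6$ and $n\ge1$. There are a class of at most $m$ MDPs, a deterministic target policy and one known logging policy satisfying Assum. 2 in every model, with the following property. From $n$ i.i.d. episodes, every estimator errs by at least*

$$c\min\Big\{1,\sqrt{C/n}+\frac{CH\log m}n\Big\}$$

*with probability at least $1/3$ in some model.*

**Corollary 1.** *For these parameters and $\varepsilon\le c$, the worst-case number of episodes needed for accuracy $\varepsilon$ with probability $3/4$ is $\Theta(C/\varepsilon^2+CH\log m/\varepsilon)$. The order is the same whether the logger is known and fixed or unknown and adaptive.*

### 3.2 Guarantees for a value class

**Theorem 3.3 (Error bound for a value class).** *Under Assums. 1, 3 and 5, with probability at least $1-\delta$,*

$$|\widehat J_{\rm val}-J(M^\star)|\le c\sqrt{\frac{CH\log(4/\delta)}n}+\frac{c\,C^{5/2}H^3\log(2Hm/\delta)}n .$$

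**Theorem 3.4 (Lower bounds for a value class).** *Let $H=3$, $C=9$, $m\ge6$ and $n\ge1$. In each case below there are value classes and a family of i.i.d. instances satisfying Assum. 5, on one of which any given estimator incurs the stated error with probability at least $1/3$.*

*(a) Under Assum. 2, with a known logger, the error is at least $c\min\{1,\sqrt{\log m/n}\}$.*

*(b) Under Assum. 3, with an unknown logger, the error is at least $c\min\{1,n^{-1/2}+\log m/n\}$.*

The proofs are in Apps. C and D. Part (b) shows that Thm. 3.3 is sharp in $n$ and $m$. We do not claim that its powers of $C$ and $H$ are optimal.

**Remark 1 (Target coverage).** Part (a) matches the standard upper bound. Under Assums. 1, 2 and 5, inequality (7) of App. C and Cauchy–Schwarz give $|f_1^0(s_1,\pi)-J(M^\star)|\le H\sqrt{128CL/N}$ with probability at least $1-\delta$. So under target coverage, a model class and a complete value class of the same size have different sample complexities.

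### 3.3 Proof sketch

**Bracketing the bias.** The bias of a score in a single episode depends on the unknown $p_t$ and can be large. We control only the signed total, from above through the index $(M^\star,+)$ and from below through $(M^\star,-)$. By duality, it suffices to find a good score when the model and logger are drawn from a known mixture. Convexity merges all loggers attached to one index, so their number costs nothing. A doubly robust score then has bias proportional to a *squared* Hellinger distance. This distance also measures how much the episode reveals about the index, and only about $\log m$ can be revealed in total.

The program (1) and its duality argument adapt exploration by optimization [13, 8, 3], and the score is that of [11]. The new steps are the signed losses and a second-order expansion of $J$ with no horizon factor (Lem. A.1).

**Regressing differences.** With a value class, the weights must respond to the Bellman residuals of the candidate errors $e\in\mathcal E$. These errors have size $\sqrt{L/N}$, so regressing them involves noise of that size. The minimum-distance method of Yatracos [23] then recovers their residuals to $L^1$ accuracy of order $L/N$. Without uniform coverage, the errors can be large at states the target never visits, and Thm. 3.4(a) exploits this.

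The localized set is standard [1, 22]. Step (iii) combines balancing [10] and predictable weights [5] with a best response in the manner of Blackwell [2]. Our lower bounds use outcome-dependent sampling as in [16] and a hidden subset of states as in [7].

## 4. Extension to policy selection

Part (a) of Thm. 3.1 allows us to compare policies that the log does not cover. Write $J^\pi$ for the true value of $\pi$.

**Corollary 2.** *Suppose Assums. 1 and 4 hold, and let $\Pi$ be a finite set of Markov policies. Compute $\widehat J^\pi_{\rm mod}$ for each $\pi\in\Pi$ at level $\delta'=\delta/(2|\Pi|)$, and let $\widehat\pi$ maximize it. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfying Assum. 2 obeys*

$$J^\pi-J^{\widehat\pi}\le c\sqrt{\frac{C\log(4|\Pi|/\delta)}n}+\frac{c\,CH\log(4m|\Pi|/\delta)}n .$$

*Proof.* A union bound in Thm. 3.1 gives $J^\pi\le\widehat J^\pi_{\rm mod}+\varepsilon_n(\delta')\le\widehat J^{\widehat\pi}_{\rm mod}+\varepsilon_n(\delta')\le J^{\widehat\pi}+2\varepsilon_n(\delta')$. ∎

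The leading term has $\log|\Pi|$ where model-based pessimism [19] has $\log m$. This is an improvement when a short list of policies is compared using a rich model class.

## 5. Conclusion

The size of an arbitrary function class enters off-policy evaluation only at order $1/n$ in two cases: a model class with target coverage, and a complete value class with uniform coverage. For a complete value class with target coverage, it necessarily enters the leading term. Open directions include efficient implementations, the optimal powers of $C$ and $H$ in Thm. 3.3, and logs whose coverage holds only on average over episodes.

## Appendix A. Proof of Thm. 3.1: Error bound for a model class

Write $\mathbb E_t$ for expectation given the episodes before $t$. If $X_t$ is adapted and $\lambda|X_t|\le1$ for a fixed $\lambda>0$, then with probability at least $1-\delta$,

$$\sum_t(X_t-\mathbb E_tX_t)\le\lambda\sum_t\mathbb E_tX_t^2+\frac{\log(1/\delta)}\lambda.\tag{3}$$

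This follows from $e^x\le1+x+x^2$ on $[-1,1]$ and Markov's inequality.

We also use three facts about $D=D(p,p')$:

$$|p'[f]-p[f]|\le2D\|f\|_p+D^2\|f\|_\infty,\tag{4}$$

$$\sum|p'-p|\,|f|\le D(\|f\|_p+\|f\|_{p'}),\tag{5}$$

$$p'[f^2]\le2p[f^2]+2D^2\|f\|_\infty^2.\tag{6}$$

With $\Delta=\sqrt{p'}-\sqrt p$, they follow from $p'-p=2\sqrt p\,\Delta+\Delta^2=\Delta(\sqrt p+\sqrt{p'})$, Cauchy–Schwarz, and $p'\le2p+2\Delta^2$.

For two MDPs $M$ and $M'$, primes denote quantities of $M'$. Define

$$g_h(z)=D\big(P_h(\cdot\mid z),P_h'(\cdot\mid z)\big),\qquad b_h(z)=(P_h'-P_h)[r+V_{h+1}](z).$$

**Lemma A.1 (Second-order expansion).** *With $G=\sum_hd_h^{\pi,M}[g_h^2]$,*

$$\Big|J(M')-J(M)-\sum_hd_h^{\pi,M}[b_h]\Big|\le41\,G.$$

**Lemma A.2 (Doubly robust scores).** *For every $M$ and $p\in\mathcal L_C(M)$, there is a score $\varphi$ with $\|\varphi\|_\infty\le3CH$ and $p[\varphi^2]\le2C$ such that, for every $M'$ and $p'\in\mathcal L(M')$,*

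$$|p'[\varphi]-J(M')|\le172\,CH\,D^2(p,p').$$

**Lemma A.3 (Feasibility).** *The system (1) has a solution for every probability vector $\nu_t$.*

We first deduce the theorem. Take $j=(M^\star,+)$ for part (a) and $j=(M^\star,-)$ for part (b). In each case $p_t\in\mathcal L_j$ for all $t$. Put $\ell_t=\ell_j(\varphi_t,p_t)$, which is determined by the past. By (1),

$$\mathbb E_t\sqrt{\nu_t(j)/\nu_{t+1}(j)}\le\exp\Big(\frac1{2n}-\frac{\ell_t}{12\kappa}\Big).$$

The ratios telescope, $\nu_1(j)\ge1/(2m)$, and $\nu_{n+1}(j)\le1$. Hence $\mathbb E\exp\big(\sum_t\ell_t/(12\kappa)\big)\le\sqrt{2em}$. With probability at least $1-\delta/2$, therefore,

$$\sum_t\ell_t\le6\kappa\log(2em)+12\kappa\log(2/\delta).$$

Next apply (3) to $X_t=\pm\varphi_t(O_t)$, with the sign of $j$. With probability at least $1-\delta/2$,

$$\pm n\big(\widehat J_{\rm mod}-J(M^\star)\big)\le\sum_t\ell_t+8C\lambda n+\frac{\log(2/\delta)}\lambda .$$

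The last two terms sum to at most $9\sqrt{Cn\log(2/\delta)}+10\kappa\log(2/\delta)$. This proves the theorem. ∎

### A.1 Proof of Lem. A.1

Telescoping $V'$ along an episode of $\pi$ in $M$ gives

$$J(M')-J(M)=\sum_hd_h^{\pi,M}\big[(P_h'-P_h)[r+V_{h+1}']\big].$$

So the quantity to bound is $\big|\sum_hd_h^{\pi,M}\big[(P_h'-P_h)[V_{h+1}'-V_{h+1}]\big]\big|$.

**Step (i): A potential.** Run $\pi$ in $M$, revealing actions and transitions alternately. Let $u$ be the conditional mean of the total reward, minus $1/2$. Then $u$ is a martingale with $|u|\le1/2$. Let $x=(V_h'-V_h)(s_h)$ just after $s_h$ is revealed, and $x=(Q_h'-Q_h)(z_h)$ just after $a_h$ is revealed. Then $|x|\le1$, and $x=0$ at the end of the episode.

Define $\Phi=x^2(3+u^2)$. If one step changes $(u,x)$ to $(u_+,x_+)=(u+\upsilon,x+\xi)$, then

$$\Phi_+-\Phi=x^2(2u\upsilon+\upsilon^2)+2x\xi(3+u^2)+2x\xi\upsilon(u+u_+)+\xi^2(3+u_+^2).$$

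The third term is at least $-x^2\upsilon^2/2-2\xi^2$. Let $\sigma^2$ and $\omega^2$ be the conditional second moments of $\upsilon$ and $\xi$. Taking conditional expectations,

$$\mathbb E[\Phi_+-\Phi]\ge\tfrac12x^2\sigma^2+\omega^2-\tfrac{13}2|x|\,|\mathbb E\xi|.$$

**Step (ii): The drift.** At an action step $\mathbb E\xi=0$, so the drift is nonnegative. At a transition step,

$$\upsilon+\xi=r_h+V'_{h+1}(s_{h+1})-Q_h'(z_h).$$

This function is bounded by $2$ and has mean zero under $P_h'$. Since $\mathbb E\upsilon=0$, (4) gives $|\mathbb E\xi|\le2g_h(\sigma+\omega)+2g_h^2$. Using $13ab\le a^2/2+169b^2/2$ twice,

$$\mathbb E[\Phi_+-\Phi]\ge\tfrac12\omega^2-182\,g_h^2.$$

The potential starts nonnegative and ends at zero. Summing over steps yields $\sum_h\mathbb E\,\omega_h^2\le364\,G$, where $\omega_h$ refers to the $h$-th transition.

**Step (iii): Conclusion.** At that transition, $\xi$ differs from $V'_{h+1}-V_{h+1}$ by a constant, and $|\xi|\le2$. By (4),

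$$\big|(P_h'-P_h)[V_{h+1}'-V_{h+1}]\big|\le2g_h\omega_h+2g_h^2.$$

By Cauchy–Schwarz, the expectations sum to at most $(2\sqrt{364}+2)G\le41G$. ∎

### A.2 Proof of Lem. A.2

Write $d_h=d_h^p$ and $d_h'=d_h^{p'}$. Let $\rho_h=d_h^{\pi,M}/d_h\in[0,C]$, with $0/0=0$. Define

$$\varphi=J(M)+\sum_h\rho_h(z_h)\big(r_h+V_{h+1}(s_{h+1})-Q_h(z_h)\big).$$

Then $|\varphi|\le1+2CH\le3CH$. Let $\sigma_h^2(z)$ be the variance of $r+V_{h+1}$ under $P_h(\cdot\mid z)$. The summands are martingale differences under $p$, so

$$p[\varphi^2]\le1+C\sum_hd_h^{\pi,M}[\sigma_h^2]\le1+C\operatorname{Var}^\pi_M\Big(\sum_hr_h\Big)\le2C.$$

Let $D=D(p,p')$. The triangle inequality and data processing give

$$\|g_h\|_{d_h}=D(d_h\otimes P_h,d_h\otimes P_h')\le D(d_h\otimes P_h,d_h'\otimes P_h')+D(d_h',d_h)\le2D.$$

By symmetry, $\|g_h\|_{d_h'}\le2D$. In particular, $G\le4CHD^2$. Now

$$p'[\varphi]=J(M)+\sum_hd_h^{\pi,M}[b_h]+\sum_h(d_h'-d_h)[\rho_hb_h].$$

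Applying (5) to $r+V_{h+1}-1\in[-1,1]$ gives $|b_h|\le2g_h$. A second use of (5) bounds each term of the last sum by $2C\cdot D\cdot4D$ in absolute value. With Lem. A.1, the total error is at most $(8+164)CHD^2$. ∎

### A.3 Proof of Lem. A.3

**Step (i): Duality.** Let $\epsilon=1/(2n)$, and restrict to $\nu'(j\mid o)\ge\epsilon/|\mathcal J|$. The variables $(\varphi,\nu')$ range over a compact convex set, on which each left side of (1) is continuous and convex.

Suppose (1) has no solution. By compactness, some finite subsystem has none. By the minimax theorem, some convex combination of its inequalities has none. The left side is affine in $p$ and each $\mathcal L_j$ is convex, so terms with the same $j$ can be merged.

It therefore suffices to satisfy the average of (1) under arbitrary probability weights $\mu_j$, with one law $p_j\in\mathcal L_j$ for each $j$. When $\mu_j=0$, choose $p_j\in\mathcal L_j$ arbitrarily. Put

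$$\bar p=\sum_j\mu_jp_j,\qquad\gamma_j=D^2(p_j,\bar p),\qquad I=\sum_j\mu_j\gamma_j.$$

**Step (ii): Choosing the update.** Let $\nu'(j\mid o)=(1-\epsilon)\mu_jp_j(o)/\bar p(o)+\epsilon/|\mathcal J|$, and let it be uniform if $\bar p(o)=0$. Write $A_j=\sum_o\sqrt{p_j(o)\bar p(o)}=1-\gamma_j/2\in[0,1]$. The $\mu$-average of the second term in (1) is at most

$$\frac1{\sqrt{1-\epsilon}}\sum_j\sqrt{\nu_t(j)\mu_j}\,A_j\le\frac{1+\epsilon}2\sum_j\big(\nu_t(j)+\mu_jA_j^2\big)\le1+\epsilon-\frac I4.$$

**Step (iii): Choosing the score.** Let $j_0=(M_0,-)$ minimize $\gamma_j$ among the indices with sign $-$, and put $\gamma=\gamma_{j_0}\le2$. Take $\varphi_0$ from Lem. A.2 for $(M_0,p_{j_0})$, and set $\varphi=\varphi_0-\kappa\gamma$. Then $|\varphi|\le3\kappa$.

For every $j=(M,\pm)$ we have $D^2(p_j,p_{j_0})\le2(\gamma_j+\gamma)$. Lem. A.2 and (6) give

$$|p_j[\varphi_0]-J(M)|\le\tfrac\kappa2(\gamma_j+\gamma),$$

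$$p_j[\varphi^2]\le8C+72C^2H^2(\gamma_j+\gamma)+4\kappa^2\gamma\le8C+5\kappa^2(\gamma_j+\gamma).$$

Since $\lambda\le1/(10\kappa)$, it follows that $\ell_{(M,\pm)}(\varphi,p_j)\le\kappa(\gamma_j+\gamma)\mp\kappa\gamma$. This bound equals $\kappa\gamma_j$ for sign $+$. For sign $-$ it is at most $3\kappa\gamma_j$, because then $\gamma\le\gamma_j$. So the $\mu$-average of the first term in (1) is at most $I/4$. Adding Step (ii) completes the proof. ∎

## Appendix B. Proof of Thm. 3.2: Lower bound for a model class

We use Le Cam's method. Suppose two mixtures of instances have data laws within total variation $1/3$, and the value is constant on each mixture, with gap $2\varepsilon$ between them. Then every estimator errs by at least $\varepsilon$ with probability at least $1/3$ on some instance. It suffices to treat the two terms separately.

**The first term.** Use one state and two actions, with the target always playing $1$. Action $1$ at stage $1$ pays $\mathrm{Bernoulli}(1/2\pm\varepsilon)$, and all other rewards are zero. The logger plays $1$ with probability $1/C$ at stage $1$, and plays uniformly afterwards. For $\varepsilon=\frac1{10}\min\{1,\sqrt{C/n}\}$, the Kullback–Leibler divergence is at most $16n\varepsilon^2/C\le0.16$. Pinsker's inequality gives total variation below $1/3$.

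**The second term: models.** Set

$$k=\lfloor\log_3(m/2)\rfloor,\qquad q=\min\Big\{\frac14,\frac k{20n}\Big\},\qquad\alpha=\min\Big\{\frac1H,\frac{3Cq}8\Big\}.$$

Let $\mathcal X=\mathbb F_3^k\times\mathbb F_3$. Models are indexed by $(\theta,\pm)$ with $\theta\in\mathbb F_3^k$. For $x=(v,b)$, put $y=b-\langle\theta,v\rangle$. Define $R(x)=\mathbf 1\{y\ne0\}$ for sign $+$, and $R(x)=\mathbf 1\{y=0\}$ for sign $-$. Let $\Gamma_\theta$ be the law of $x$ under which $v$ is uniform and, independently, $y=0,1,2$ with probabilities $\frac12,\frac14,\frac14$. Note that $\Gamma_\theta(x)\ge3/(4|\mathcal X|)$.

The states are an initial hub, the points of $\mathcal X$, two states $0$ and $1$, and an absorbing sink. Outside the sink, the actions work as follows.

- `goto`$(s)$ moves to state $s$.
- `gate` moves to a draw from $\Gamma_\theta$.
- `go` at the hub moves to a uniform point of $\mathcal X$ with probability $\alpha$, and otherwise stays.
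- `go` at $x\in\mathcal X$ moves to $R(x)$.
- `go` at $i\in\{0,1\}$ pays $i$ and moves to the sink.

There are no other rewards, so the total is at most $1$. The target always plays `go`. Its value is $1-(1-\alpha)^{H-2}$ times $2/3$ or $1/3$, according to the sign. The gap is at least

$$\frac{\alpha(H-2)}6\ge\frac{\alpha H}{18}=\frac1{18}\min\Big\{1,\frac{3CHk}{160n}\Big\}.$$

**The logger.** It plays `go` in the sink, and draws one of four modes for each episode.

1. With probability $1/4$, it plays `go` at the hub and moves to the sink from any other state. This covers the hub with ratio at most $4$.
2. With probability $1/2-q$, it moves to the sink at once. This covers the sink with ratio at most $4$.
3. With probability $1/4$, it picks $i\in\{0,1\}$ and $h\in\{2,\dots,H\}$ uniformly, waits at $i$, and plays `go` at stage $h$. The target's occupancy there is at most $\alpha\le1/H$, so the ratio is at most $8$.
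4. With probability $q$, it plays `gate`, receives $x$, and picks a parity uniformly. At stages $h\ge2$ of that parity it plays `go`, and at the others it plays `goto`$(x)$. It thus visits each pair $(x,\texttt{go})$ at each stage $h\ge2$ with probability at least $3q/(8|\mathcal X|)$. The target's occupancy is at most $\alpha/|\mathcal X|$, so the ratio is at most $C$.

Hence Assum. 2 holds in every model.

**Indistinguishability.** Modes 1–3 have the same law in all models. An episode of mode 4 reveals only one pair $(x,R(x))$ with $x\sim\Gamma_\theta$. The number $K$ of these episodes exceeds $k/2$ with probability at most $1/10$. Given $1\le K\le k/2$, their vectors $v_i$ are linearly dependent with probability at most $\sum_{i=0}^{K-1}3^{i-k}\le1/6$.

The modes and the $v_i$ have the same law in all models. Condition on them, suppose the $v_i$ are linearly independent, and draw $\theta$ uniformly. The values $\langle\theta,v_i\rangle$ are then i.i.d. uniform. So the $b_i$ are i.i.d. uniform and independent of the $y_i$, while the $R(x_i)$ are independent fair bits under either sign. The two mixtures are therefore within total variation $1/10+1/6<1/3$. Since $k\ge c\log m$, the theorem follows. ∎

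## Appendix C. Proof of Thm. 3.3: Error bound for a value class

Write $d_{t,h}=d_h^{p_t}$ and $(P_h^\pi g)(z)=\mathbb E[g(s_{h+1},\pi)\mid z_h=z]$. For a stage-$h$ function, let $\|g\|_*=\sup_{p\in\mathcal L(M^\star)}\|g\|_{d_h^p}$. Following any policy and then switching to $\pi$ is again a policy, so $\|P^\pi_hg\|_*\le\|g\|_*$.

Steps (i) and (ii) apply (3) at most $4Hm^6$ times, each with failure probability $e^{-L}$. All their conclusions thus hold with probability at least $1-\delta/4$.

**Step (i): Localization.** Fix $f\in\mathcal F_{h+1}$ and $g\in\mathcal F_h$, and put $a_t=d_{t,h}[(g-T_hf)^2]$. The $t$-th summand of $S_h(g,f)-S_h(T_hf,f)$ is bounded by $4$. Its conditional mean is $a_t$, and its conditional second moment is at most $16a_t$. By (3) with $\lambda=1/32$,

$$S_h(g,f)-S_h(T_hf,f)\ge\tfrac12\sum_{t\le N}a_t-32L.$$

With Assum. 5, this shows that $Q\in\widehat{\mathcal F}$ and that

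$$\sum_{t\le N}d_{t,h}\big[(f_h-T_hf_{h+1})^2\big]\le128L\qquad\text{for all }f\in\widehat{\mathcal F}\text{ and all }h.\tag{7}$$

Assum. 3 now gives $\|f_h-T_hf_{h+1}\|_*\le\sqrt{128CL/N}$. Since $f_h-Q_h=(f_h-T_hf_{h+1})+P_h^\pi(f_{h+1}-Q_{h+1})$, induction yields $\|f_h-Q_h\|_*\le H\sqrt{128CL/N}$. Consequently,

$$\|e_h\|_*\le\varrho:=23H\sqrt{CL/N}\qquad\text{for all }e\in\mathcal E.\tag{8}$$

**Step (ii): Second-order accuracy of the residuals.** Fix any $e_{h+1}\in\mathcal G_{h+1}$ with $\|e_{h+1}\|_*\le\varrho$. The set of such functions is deterministic. By Assum. 5, $g^\star=P_h^\pi e_{h+1}$ lies in $\mathcal G_h$.

At $g=g^\star$, the summands in (2) are martingale differences, bounded by $2$, with conditional second moments at most $\varrho^2$. By (3) with $\lambda=\min\{1/2,\sqrt{L/N}/\varrho\}$, the criterion at $g^\star$ is at most $A=2\varrho\sqrt{NL}+2L$. The same bound holds at the minimizer $\widehat g$. Testing with $\operatorname{sign}(\widehat g-g^\star)$ gives

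$$\sum_{t\le N}|\widehat g-g^\star|(z_{t,h})\le2A.$$

Also, (3) with $\lambda=1/4$ gives, for all $g,g'\in\mathcal G_h$,

$$\sum_{t\le N}d_{t,h}[|g-g'|]\le2\sum_{t\le N}|g-g'|(z_{t,h})+8L.$$

Let $\beta_h^e=e_h-P_h^\pi e_{h+1}$. By Assum. 3, for all $e\in\mathcal E$ and $p\in\mathcal L(M^\star)$,

$$d_h^p\big[|\widehat\beta_h^e-\beta_h^e|\big]\le\frac CN(4A+8L)\le\zeta:=\frac{200\,C^{3/2}HL}N.\tag{9}$$

**Step (iii): Balancing.** Condition on the first $N$ episodes, with the conclusions above in force. Sums over $t$ now run from $N+1$ to $2N$. Let

$$\rho_{t,h}=d_h^{\pi,M^\star}/d_{t,h}\in[0,C],\qquad W_t=\sum_hd_{t,h}[w_{t,h}].$$

Telescoping gives $e_1(s_1,\pi)=\sum_hd_h^{\pi,M^\star}[\beta_h^e]$, so

$$\mathbb E_tB_t(e)=\sum_hd_{t,h}\big[(\rho_{t,h}-w_{t,h})\beta_h^e\big].$$

The definition of $w_{t,h}$ ensures that $(\rho_{t,h}-w_{t,h})\big(\sum_e\nu_t(e)\widehat\beta_h^e-\tau\big)\le0$ pointwise, whatever $\rho_{t,h}$ is. Together with (9) and $d_{t,h}[\rho_{t,h}]=1$, this gives

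$$\sum_e\nu_t(e)\,\mathbb E_tB_t(e)\le\tau(H-W_t)+CH\zeta.$$

Moreover, $|\eta B_t(e)|\le1$, and (8) implies $\mathbb E_t(\eta B_t(e))^2\le\varrho^2$. Thus $Z_t=\sum_e\exp\big(\eta\sum_{N<i\le t}B_i(e)\big)$ satisfies

$$\mathbb E_tZ_t\le Z_{t-1}\exp\big(\eta\tau(H-W_t)+\eta CH\zeta+\varrho^2\big).$$

Here $W_t$ is determined by the past and $Z_N\le2m^H$. Both $e^\star=Q-f^0$ and $-e^\star$ lie in $\mathcal E$. By Markov's inequality, with probability at least $1-\delta/4$,

$$\Big|\sum_tB_t(e^\star)\Big|+\tau\sum_tW_t\le N\tau H+NCH\zeta+3CH(N\varrho^2+HL)\le2N\tau H.\tag{10}$$

The last inequality uses the definitions of $\tau$, $\zeta$ and $\varrho$.

**Step (iv): Combining the bounds.** Let

$$X_t=\sum_hw_{t,h}(z_{t,h})\big(r_{t,h}+V_{h+1}(s_{t,h+1})-Q_h(z_{t,h})\big).$$

Substituting $f^0=Q-e^\star$ into the estimator gives

$$N\big(\widehat J_{\rm val}-J(M^\star)\big)=\sum_tX_t-\sum_tB_t(e^\star).$$

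We have $\mathbb E_tX_t=0$, $|X_t|\le CH$ and $\mathbb E_tX_t^2\le CW_t$. By (10), $\sum_tW_t\le2NH$. Apply (3) to $\pm X_t$ with $\lambda=\min\{1/(CH),\sqrt{\log(4/\delta)/(CHN)}\}$. Outside a further event of probability $\delta/2$,

$$\Big|\sum_tX_t\Big|\le3\sqrt{CHN\log(4/\delta)}+CH\log(4/\delta).$$

Since (10) also gives $|\sum_tB_t(e^\star)|\le2N\tau H$, the theorem follows. ∎

## Appendix D. Proof of Thm. 3.4: Lower bounds for a value class

Actions are $0$ and $1$, and the target always plays $1$. We again use Le Cam's method.

### D.1 Proof of part (a)

**The instances.** Set

$$k=\lfloor\log_2m\rfloor-1,\qquad\varepsilon=\min\Big\{\frac1{12},\sqrt{\frac k{100n}}\Big\},\qquad S=120n^2.$$

An instance is indexed by a nonzero $\theta\in\mathbb F_2^k$, a sign $\sigma\in\{\pm1\}$, and a set $X\subset\{1,\dots,S\}$ of size $S/3$. Write $\chi_\theta(y)=(-1)^{\langle\theta,y\rangle}$.

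Stage 1 has one state, and stage 2 has states $1,\dots,S$. Stage 3 has two copies of $\mathbb F_2^k$, called ordinary states and decoys.

- At stage 1, action $0$ leads to a uniform stage-2 state, and action $1$ to a uniform state of $X$.
- At stage 2, action $0$ leads to a uniform ordinary state.
- At $x\in X$, action $1$ leads to a uniform ordinary state with $\chi_\theta=1$.
- At $x\notin X$, action $1$ leads with probability $1/2$ to a uniform ordinary state with $\chi_\theta=-1$. Otherwise it leads to a decoy $y$ drawn with probability $2^{-k}(1+6\varepsilon\chi_\theta(y))$.

The only rewards are Bernoulli rewards for action $1$ at stage 3. Their mean is $\frac12+\sigma\varepsilon\chi_\theta(y)$ at an ordinary state and $\frac12+\frac\sigma2\chi_\theta(y)$ at a decoy. Hence $J=\frac12+\sigma\varepsilon$.

**Completeness.** Let $\mathcal F_3$ consist of the $2(2^k-1)$ possible mean reward functions. Consider the backup of the function indexed by $(\theta',\sigma')$, and put $u=\sigma'\varepsilon\mathbf 1\{\theta'=\theta\}$. By orthogonality of characters, the backup equals $\frac12$ for action $0$. For action $1$, it equals $\frac12+u$ on $X$, and

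$$\tfrac12+\tfrac12(-u)+\tfrac12(3u)=\tfrac12+u$$

off $X$. It therefore does not depend on $X$. Assum. 5 holds with $\mathcal F_2=\{(x,a)\mapsto\frac12+au\}$ and $\mathcal F_1=\{\frac12+u\}$, where $u$ ranges over $\{0,\pm\varepsilon\}$.

**Coverage.** The logger picks a stage uniformly, plays $1$ there, and plays $0$ at the other stages. The occupancy ratios at the three stages are at most $3$, $9$ and $6$. So Assum. 2 holds.

**Hiding $X$.** Draw $X$ uniformly. Equivalently, generate the data with a fixed $X$ and relabel the stage-2 states by a uniform permutation. The $n$ observed stage-2 states are distinct except with probability at most $3n^2/(2S)$. When they are distinct, their new labels form a uniform distinct tuple, independent of the rest of the data. Such a tuple is within total variation $n^2/(2S)$ of an i.i.d. uniform one. At a cost of $2n^2/S$ in total variation for each sign, we may therefore discard these labels.

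**Hiding $\theta$.** The remaining data are i.i.d. When the logger plays $1$ at stage 2, the next state is a uniform ordinary state with probability $2/3$, and a decoy otherwise. Relative to the law with $\varepsilon=0$, which does not depend on $(\theta,\sigma)$, one episode has likelihood ratio

$$\Lambda_\theta=1+6\varepsilon\chi_\theta(y)\mathbf 1\{\text{decoy}\}+2\sigma\varepsilon\chi_\theta(y)(2r_3-1)\mathbf 1\{a_3=1\}.$$

The two events are disjoint and have probabilities $1/9$ and $1/3$. Hence $\mathbb E[\Lambda_\theta\Lambda_{\theta'}]=1+\frac{16}3\varepsilon^2\mathbf 1\{\theta=\theta'\}$. For uniform $\theta$ and either sign, the $\chi^2$-divergence of the $n$-episode mixture from the reference law is at most

$$\frac{e^{6n\varepsilon^2}-1}{2^k-1}\le\frac{(2^k)^{0.09}-1}{2^k-1}\le0.09.$$

Each mixture is thus within total variation $0.15$ of the reference law. The two signs are within $0.3+4n^2/S=1/3$ of each other, and their values differ by $2\varepsilon$. ∎

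### D.2 Proof of part (b)

The two-model example of App. B, with $C=9$, satisfies Assums. 3 and 5. It gives the term $n^{-1/2}$.

For the other term, take $k$, $q$, $\mathcal X$, $y$ and $R$ from App. B. At stage 1, either action leads to a uniform $x\in\mathcal X$ with probability $q$, and otherwise to a sink. At $x$, action $a$ pays $aR(x)$ and leads to the sink. All other rewards are zero. The value is $2q/3$ or $q/3$, according to the sign. Assum. 5 holds with $\mathcal F_3=\{0\}$, with $\mathcal F_2$ the set of reward functions, and with $\mathcal F_1=\{q/3,2q/3\}$.

At $x$, the logger plays $1$ with probability $2/3$ if $y=0$, and with probability $1/3$ otherwise. Elsewhere it plays uniformly. Actions do not affect the next state, so Assum. 3 holds.

Given a visit to $\mathcal X$, the outcomes $(a,r)=(1,0)$ and $(1,1)$ each have probability $2/9$ under either sign. Draw $\theta$ uniformly. As in App. B, the observed $v_i$ are linearly independent with probability above $2/3$, and then the $b_i$ are uniform and independent of all other observations. The two mixtures are therefore within total variation $1/3$. Their values differ by $q/3\ge c\min\{1,\log m/n\}$. ∎
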